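# The Label Complexity of Active Classification with Safety Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed classifier must often meet constraints, such as a cap on its false discovery rate, that can only be checked with labels. We determine how many labels an active learner needs to find the best classifier meeting $m$ such constraints. Let $d$ be the VC dimension of the class, $\nu$ its smallest error, and $\beta$ the smallest error of a safe classifier. For small tolerance $\epsilon$, the minimax label complexity is
$$\Theta\Big(\frac{\nu}{\epsilon^2}\Big(d\,\beta\log\frac1\beta+\log\frac m\delta\Big)\Big),$$
up to universal constants. Passive learning needs $d$ in place of $d\beta\log(1/\beta)$. The upper bound holds for every class and distribution. It follows from an active uniform convergence theorem, in which two rounds of queries, chosen without knowing the constraints, estimate the costs of all classifiers at once. The leading term is also attained by an oracle-efficient algorithm. The factor $\log(1/\beta)$ is absent from unconstrained active learning, and we show that a single false discovery constraint forces it.

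## 1 Introduction

Accuracy is rarely the only requirement on a classifier. A screening test may need to keep false discoveries below a set rate. A lending rule may need similar recall across many groups. Such requirements depend on the unknown labels, so a learner has to find out which classifiers are allowed while it looks for the best one.

Camilleri, Wagenmaker, Morgenstern, Jain and Jamieson [1] asked how many samples an active learner can save in problems of this kind. They gave an instance-dependent bound for linear bandits with safety constraints. For their main application, classification under a false discovery rate (FDR) constraint, they proposed an oracle-based heuristic and observed savings in experiments. Their bound does not guarantee a saving. It can exceed the passive sample size when the constraint is tight (Section 2.4).

Without constraints, the question was recently answered by Hanneke [2]. For every class, active learning reduces the leading term from $d\nu/\epsilon^2$ to $d\nu^2/\epsilon^2$. Constraints bring two further difficulties. The best safe classifier may be far from every accurate one, so comparisons with the empirical leader do not locate it. Safety also depends on absolute costs, so labels matter even where all classifiers agree.

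We give the sharp answer for the constrained problem. Active learning multiplies the dimension by $\beta\log(1/\beta)$. In the worst case it does no better, and it does not reduce the additive cost $\nu\log(m/\delta)/\epsilon^2$ of checking the constraints. To our knowledge, this is the first minimax characterization of constrained active classification.

### 1.1 Active Classification with Safety Constraints

Let $\mathcal X$ be a finite pool with a known distribution $P$, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. A query at $x$ returns an independent label $Y\sim\mathrm{Ber}(\eta(x))$. The function $\eta:\mathcal X\to[0,1]$ is unknown and arbitrary. Fixed labels are the case $\eta\in\{0,1\}^{\mathcal X}$.

A *cost* is a function $c:\mathcal X\times\{0,1\}^2\to[-1,1]$. Its value at $h$ is $C(h)=\mathbb E[c(X,h(X),Y)]$, where $X\sim P$. The error $L(h)=\mathbb P(h(X)\ne Y)$ is one example.

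The learner is given costs $c_1,\dots,c_m$, with $m\ge 1$. A classifier $h$ is *safe* if $C_i(h)\le0$ for all $i$. For example, FDR at most $q$ is expressed by
$$C(h)=\mathbb P(h(X)=1,Y=0)-q\,P(h(X)=1)\le0 .$$
Bounds on recall or on the false positive rate, overall or within a group, can be written in the same way. We assume that $\mathcal H$ contains a safe classifier, and set
$$\nu_*=\min_{h\in\mathcal H}L(h),\qquad \beta_*=\min\{L(h):h\in\mathcal H\text{ is safe}\}.$$

**Definition 1.1.** A classifier $\hat h$ is an *$\epsilon$-solution* if $L(\hat h)\le\beta_*+\epsilon$ and $C_i(\hat h)\le\epsilon$ for all $i$. A learner *succeeds with $T$ labels* if, with probability at least $1-\delta$, it returns an $\epsilon$-solution after at most $T$ queries.

This notion of solution is the one used in [1]. Our algorithms return a member of $\mathcal H$. Our lower bounds allow any randomized classifier $\hat h:\mathcal X\to[0,1]$ as output.

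**Mathematical Notation.** Let $\phi(r)=r\log(e/r)$ on $[0,1]$, with $\phi(0)=0$. The function $\phi$ is increasing and $\phi(r)/r$ is decreasing. We write $K$ for universal constants that may change from line to line, and $a\lesssim b$ for $a\le Kb$. Throughout, $\epsilon,\delta\in(0,1/2)$. Our algorithms ignore points of probability zero.

## 2 Optimal Safe Active Classification

### 2.1 Algorithm Definition

Our algorithm, SCOUT, fits a rough classifier $g$ and learns a sampling design from the mistakes of $g$. It then uses this design to correct the labels that $g$ predicts.

> **Algorithm 1: SCOUT**, with input $n\ge d$
>
> *Phase 1: Fit a reference classifier.*
>
> 1. Query $n$ points drawn from $P$, and let $g\in\mathcal H$ minimize the empirical error. Put $S_h=\{x:h(x)\ne g(x)\}$ and $r_h=P(S_h)$.
>
> *Phase 2: Learn a design.*
>
> 2. Let $\mathcal H_0\subseteq\mathcal H$ be a maximal set whose members pairwise satisfy $P(h\ne h')>d/n$. Set $W_1(h)=1$ for $h\in\mathcal H_0$.
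> 3. Query $n$ new points drawn from $P$, obtaining $(x_t,y_t)_{t\le n}$. Let $e_t=\mathbf 1\{y_t\ne g(x_t)\}$.
> 4. For $t=1,\dots,n$, set
> $$w_t(x)=\frac12+\frac12\cdot\frac{\sum_{h\in\mathcal H_0}W_t(h)\mathbf 1_{S_h}(x)}{\sum_{h\in\mathcal H_0}W_t(h)\,r_h},\qquad \ell_t(h)=\frac{e_t\mathbf 1_{S_h}(x_t)}{2w_t(x_t)},$$
> $$W_{t+1}(h)=W_t(h)\Big(1+\frac{\ell_t(h)-e_tr_h}{2}\Big).$$
> If the denominator in $w_t$ is zero, take $w_t=1$. Let $w=\frac1n\sum_tw_t$.
>
> *Phase 3: Correct the predicted labels.*
>
> 5. Query $n$ points drawn from the distribution $wP$, obtaining $(x'_t,y'_t)_{t\le n}$. Return
> $$\hat\eta(x)=g(x)+\frac{1}{n\,w(x)P(x)}\sum_{t:\,x'_t=x}\big(y'_t-g(x)\big).$$

Each $w_t$ satisfies $w_t\ge1/2$ and $\mathbb E_P[w_t]=1$, so $wP$ is a distribution. The queries of Phases 1 and 2 can be made together. SCOUT therefore uses $3n$ labels in two rounds, and it runs in time polynomial in $n$, $|\mathcal X|$ and $|\mathcal H|$.

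We estimate any cost by substituting $\hat\eta$ for $\eta$:
$$\widehat C(h)=\mathbb E_P\big[\hat\eta(X)\,c(X,h(X),1)+(1-\hat\eta(X))\,c(X,h(X),0)\big].$$
To choose a classifier, we solve the plug-in problem
$$\hat h\in\arg\min\big\{\widehat L(h):h\in\mathcal H,\ \widehat C_i(h)\le\epsilon/2\text{ for all }i\big\}.\tag{1}$$

### 2.2 Main Result

The first guarantee covers all classifiers at once.

**Theorem 1 (Active uniform convergence).** *Fix any cost $c$. With probability at least $1-\delta$, the output of SCOUT satisfies, for every $h\in\mathcal H$,*
$$|\widehat C(h)-C(h)|\lesssim\sqrt{\frac{\nu_*\big(d\,\phi(L(h))+\log\frac1\delta\big)}{n}}+\frac{d\log\frac{en}d+\log\frac1\delta}{n}.$$

The dimension is multiplied by $\phi(L(h))$, which is small for every reasonably accurate classifier. The queries do not depend on $c$. One labeled set thus serves any $m$ costs, by a union bound.

**Theorem 2 (Safe classification).** *There is a learner that knows neither $\nu_*$ nor $\beta_*$ and, on every instance, succeeds with*
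$$K\Big[\underbrace{\frac{d\,\nu_*\phi(\beta_*)}{\epsilon^2}}_{\text{selection}}+\underbrace{\frac{\nu_*\log\frac m\delta}{\epsilon^2}}_{\text{safety}}+\frac{d\log\frac e\epsilon+\log\frac m\delta}{\epsilon}\Big]$$
*labels. Given upper bounds $\nu\ge\nu_*$ and $\beta\ge\beta_*$, two rounds of queries achieve the same bound with $(\nu,\beta)$ in place of $(\nu_*,\beta_*)$.*

The safety term pays for measuring the $m$ constraints at the single classifier $g$. The selection term pays for measuring how each cost changes between $g$ and every other relevant classifier. Only the selection term involves the dimension, and it is the term that adaptive sampling reduces.

**Remark 2.1 (Unknown distributions).** For an unknown distribution on a general domain, draw a pool of $O((d+\log\frac m\delta)/\epsilon^2)$ unlabeled points and regard their hidden labels as fixed. By ordinary uniform convergence, all $m+1$ pool costs are within $\epsilon/10$ of their population values, uniformly over $\mathcal H$. Relax each constraint by $\epsilon/10$ and apply Theorem 2 with tolerance $\epsilon/2$. This gives the same label bound, and no point needs to be queried twice.

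### 2.3 Optimality of SCOUT

Let $\Lambda=\Lambda(d,m,\nu,\beta,\epsilon,\delta)$ be the smallest $T$ with the following property. For every pool, every class of VC dimension at most $d$ and every $m$ costs, some learner succeeds with $T$ labels on all $\eta$ with $\nu_*\le\nu$ and $\beta_*\le\beta$.

**Theorem 3 (Minimax label complexity).** *There is a universal $c_0>0$ such that, if $d\ge40$, $\delta\le1/20$, $\nu\le\beta\le c_0$ and $\epsilon\log(e/\epsilon)\le c_0\nu\beta$, then*
$$\Lambda=\Theta\Big(\frac{\nu}{\epsilon^2}\Big(d\,\beta\log\frac1\beta+\log\frac m\delta\Big)\Big).$$
*The first term is necessary even with a single FDR constraint, for a class and pool that depend only on $d$ and $\beta$.*

Consider $\beta=\nu$, so that the same error bound holds with and without the constraint. The unconstrained leading term is $d\nu^2/\epsilon^2$ [2]. Theorem 3 shows that one constraint can raise it by an unbounded factor, $\log(1/\nu)$.

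In the hard instance, the learner must find one of $(1/\beta)^{\Omega(d)}$ small regions that contains an excess of false discoveries. An adaptive learner could ordinarily exploit such structure by finding a point of the region and continuing from there. We add a layer of hidden noise, so that the labels at a point never reveal much about whether it lies in the region. We then show that the learner cannot distinguish the structured family of regions from a completely random one.

### 2.4 The Role of Experiment Design

Let $f(x)=\mathbb P(Y\ne g(x)\mid X=x)$. The variance of our estimate of $C(h)-C(g)$ is controlled by
$$V(h)=\mathbb E_P\big[\mathbf 1_{S_h}\,f/w\big].$$
Passive sampling has $w=1$, and then $V(h)$ can be as large as $L(g)$. The design $w=f/L(g)$ would give $V(h)\le L(g)\,r_h$, but $f$ is arbitrary and cannot be learned from few labels. However, we only need one variance inequality for each $h$. Phase 2 enforces these inequalities directly, by moving sampling mass toward the classifiers that have violated them so far.

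The designs of [1] use a fixed bound on the noise at every point, and so cannot obtain this gain. Suppose that the best safe classifier meets an FDR constraint with equality and predicts 1 on a constant fraction of the pool. By Cauchy–Schwarz, the safety term in Theorem 1 of [1] is then at least of order $\log|\mathcal H|/\epsilon^2$.

The next result applies to every class. It shows that the selection term is always optimal up to the factor $\log(e/\beta)$, and that passive sampling always loses the factor $\beta$.

**Proposition 4.** *Let $\mathcal H$ be any class of VC dimension $d\ge3$. Let $\delta\le1/20$ and $400\epsilon\le\nu\le\beta\le1/2$. There are a distribution $P$ and one FDR constraint for which the following holds. Any learner that succeeds with $T$ labels whenever $\nu_*\le\nu$ and $\beta_*\le\beta$ has $T\gtrsim d\nu\beta/\epsilon^2$. If its queries are i.i.d. draws from $P$, then $T\gtrsim d\nu/\epsilon^2$.*

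## 3 An Oracle-Efficient Algorithm

Phase 2 enumerates a cover of $\mathcal H$, which is infeasible for large classes. It can be replaced by calls to a *weighted classification oracle*, which minimizes $\sum_xa_xh(x)$ over $\mathcal H$ for given real weights $a_x$.

> **Algorithm 2: Phase 2 with an oracle**, with inputs $\beta\le1/2$ and $n'$
>
> 1. Query $n'$ points drawn from $P$. Let $\widehat{\mathbb E}$ denote the average over those at which $g$ errs. If there are none, return $w=1$.
> 2. Set $w=1$ and $\theta=\beta^2/8$.
> 3. While some $h\in\mathcal H$ has $\widehat{\mathbb E}[\mathbf 1_{S_h}/w]>4(r_h+\beta)$, update
> $$w\leftarrow(1-\theta)w+\theta v_h,\qquad v_h=\frac12+\frac{\mathbf 1_{S_h}+\beta}{2(r_h+\beta)} .$$
> 4. Return $w$.

The quantity $\widehat{\mathbb E}[\mathbf 1_{S_h}/w]-4r_h$ is affine in $h$, so each test in line 3 takes one oracle call.

**Theorem 5.** *Suppose we are given $\epsilon\le\nu\le\beta\le1/2$ with $\nu_*\le\nu$ and $\beta_*\le\beta$. Then SCOUT with Algorithm 2, followed by (1), succeeds in two rounds with*
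$$K\Big[\frac{\nu\,(d\phi(\beta)+\log\frac m\delta)}{\epsilon^2}+\frac{d\log\frac e\epsilon}{\epsilon}\Big]+\widetilde O\Big(\frac{d+\log\frac1\delta}{\nu^2\beta^4}\Big)$$
*labels, where $\widetilde O$ hides logarithms of $1/\nu$. It makes $O(\beta^{-2}\log(1/\beta))$ oracle calls and solves (1) once.*

The added term does not depend on $\epsilon$, so the leading term is still optimal.

## 4 Related Works

**Learning under Constraints.** Scott and Nowak [3] analyze passive Neyman–Pearson classification. Bennett et al. [4] and Jain and Jamieson [5] study adaptive sampling under precision or FDR constraints, and [5] gives gap-dependent guarantees. Constrained best-arm identification is studied in [1, 6, 7]. Gap-dependent bounds can be smaller than ours on easy instances, but they do not determine the minimax label complexity.

**Agnostic Active Learning.** Earlier general bounds involve the disagreement coefficient or a refinement of it [8, 9], or the value of an experimental design problem [10]. Price and Zhou [11] give a competitive algorithm when $\epsilon\gtrsim\nu_*$. The closest work is Hanneke [2], who removed all such factors from the leading term. We share with that work the idea that the total error limits how much of the space needs dense sampling. Its guarantee concerns finding one accurate classifier, whereas Theorem 1 estimates arbitrary costs of all classifiers. A lower-order term of order $d/\epsilon$ is needed for some classes even without noise or constraints [12].

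**Techniques.** Phase 3 is the difference estimator of survey sampling [13], which has also been used for active inference [14]. Phase 2 uses the multiplicative update of [15]. Sampling distributions built from hypotheses that violate variance constraints appear in [16, 17], and Algorithm 2 is a Frank–Wolfe method in that spirit. Lemma A.1 adapts the soft covering argument of Wyner [18] and Han and Verdú [19], so that one family of sets works against all adaptive learners.

## 5 Conclusion

Under safety constraints, active learning replaces the dimension $d$ by $d\beta\log(1/\beta)$, and this is the best possible in general. Three questions remain.

**Instance Optimality.** Our bounds are minimax over classes and distributions with given error levels. They do not settle the instance-optimality question raised in [1].

**The Logarithmic Factor.** For a fixed class, the selection term lies between $d\nu\beta/\epsilon^2$ and $d\nu\beta\log(e/\beta)/\epsilon^2$. We do not know which property of the class determines where it falls.

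**Lower-Order Terms.** The additive term in Theorem 5 is probably far from optimal. It is open whether an oracle-efficient learner can match Theorem 2 for every $\epsilon$.

## References

1. R. Camilleri, A. Wagenmaker, J. Morgenstern, L. Jain, K. Jamieson. Active learning with safety constraints. arXiv:2206.11183, 2022.
2. S. Hanneke. Agnostic active learning is always better than passive learning. NeurIPS, 2025.
3. C. Scott, R. Nowak. A Neyman–Pearson approach to statistical learning. IEEE Trans. Inf. Theory, 2005.
4. P. Bennett, D. Chickering, C. Meek, X. Zhu. Algorithms for active classifier selection: maximizing recall with precision constraints. WSDM, 2017.
5. L. Jain, K. Jamieson. A new perspective on pool-based active classification and false-discovery control. arXiv:2008.06555.
6. Z. Wang, A. Wagenmaker, K. Jamieson. Best arm identification with safety constraints. arXiv:2111.12151.
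7. D. Lindner, S. Tschiatschek, K. Hofmann, A. Krause. Interactively learning preference constraints in linear bandits. arXiv:2206.05255.
8. S. Hanneke. Theory of disagreement-based active learning. Found. Trends Mach. Learn., 2014.
9. C. Zhang, K. Chaudhuri. Beyond disagreement-based agnostic active learning. arXiv:1407.2657.
10. J. Katz-Samuels, J. Zhang, L. Jain, K. Jamieson. Improved algorithms for agnostic pool-based active classification. ICML, 2021.
11. E. Price, Y. Zhou. A competitive algorithm for agnostic active learning. NeurIPS, 2023.
12. S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
13. C. Cassel, C.-E. Särndal, J. Wretman. Some results on generalized difference estimation and generalized regression estimation for finite populations. Biometrika, 1976.
14. T. Zrnic, E. Candès. Active statistical inference. ICML, 2024.
15. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
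16. A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.
17. T.-K. Huang, A. Agarwal, D. Hsu, J. Langford, R. Schapire. Efficient and parsimonious agnostic active learning. NeurIPS, 2015.
18. A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.
19. T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.
20. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat., 2005.
21. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.
22. V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximation of suprema of empirical processes. Ann. Statist., 2014.
23. O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math., 2002.

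## A Lower Bounds

We may assume that a learner makes exactly $T$ queries on every instance. We pad shorter runs, and we cut off longer ones with an arbitrary output. The transcript $\sigma$ contains the learner's random seed, queries, labels and output.

Write $\mathrm{kl}$ for the Bernoulli relative entropy. We use
$$\mathrm{kl}(a,a')\le\frac{(a-a')^2}{a'(1-a')}\le\frac{2\Delta^2}{p}\qquad\text{for }a,a'\in[p,p+\Delta]\subset(0,\tfrac12].\tag{2}$$
We also use the chain rule for mutual information, and the bound $I(U;Y)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y\mid U)\,\|\,Q)$, which holds for any fixed law $Q$.

### A.1 Soft Covering for Adaptive Learners

Let $Q$ be a distribution on $\{0,1\}^M$. Call $s^1,\dots,s^N\in\{0,1\}^M$ *representative* for $Q$ if
$$\Big|\frac1N\#\{j:s^j\in A\}-Q(A)\Big|\le K\sqrt{M/N}\quad\text{for every halfspace }A\subseteq\mathbb R^M.$$
Halfspaces have VC dimension $M+1$. By the VC theorem [20], for a suitable universal $K$, an i.i.d. sample from $Q$ is representative with probability at least $0.9$.

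**Lemma A.1.** *Let $s^1,\dots,s^N$ be representative for $Q$, with $N\ge2$ and $M\le N^{1/4}$. Let $(\mathbb P_s)$ be laws of an observation $\omega$, and put*
$$\mathbb P_Q=\mathbb E_{s\sim Q}\mathbb P_s,\qquad\overline{\mathbb P}=\frac1N\sum_j\mathbb P_{s^j}.$$
*Suppose that, for each $\omega$, the ratio $R_s(\omega)=\frac{d\mathbb P_s}{d\mathbb P_Q}(\omega)$ is the exponential of an affine function of $s$. Then*
$$\mathrm{TV}(\overline{\mathbb P},\mathbb P_Q)\le KN^{-1/8}+\frac{4\,(I(s;\omega)+1)}{\log N},$$
*where the mutual information is computed with $s\sim Q$.*

*Proof.* Let $B=N^{1/4}$ and fix $\omega$. Each set $\{s:R_s>t\}$ is cut out by a halfspace. Integrating over $t\in[0,B]$ gives
$$\frac1N\sum_jR_{s^j}\ge\frac1N\sum_j\min(R_{s^j},B)\ge\mathbb E_{s\sim Q}\min(R_s,B)-KB\sqrt{M/N}.$$
Since $\mathbb E_{s\sim Q}R_s=1$, it follows that
$$\Big(1-\frac1N\sum_jR_{s^j}\Big)_+\le\mathbb E_{s\sim Q}\big[R_s\mathbf 1\{R_s>B\}\big]+KN^{-1/8}.$$
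Take expectations over $\omega\sim\mathbb P_Q$. The left side becomes the total variation distance. The first term on the right becomes the probability that $R_s(\omega)>B$ when $s\sim Q$ and $\omega\sim\mathbb P_s$.

Under this joint law, $\mathbb E\log R=I(s;\omega)$. The negative part of $\log R$ has mean at most $1$, because $t\log(1/t)\le1$. By Markov's inequality, the probability is at most $(I(s;\omega)+1)/\log B$. ∎

The hypothesis on $R_s$ holds for any adaptive learner whenever the points are independent given $s$, and the data at $x$ have a positive likelihood that depends only on $s_x$. The learner's own choices cancel from the ratio. What remains is a product of positive functions of the individual bits $s_x$.

### A.2 One FDR Constraint

**Proposition A.2.** *Under the assumptions of Theorem 3, with one FDR constraint, $\Lambda\gtrsim d\nu\beta\log(1/\beta)/\epsilon^2$.*

*Proof.* Set
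$$r=\frac\beta4,\qquad p=\frac\nu4,\qquad\Delta=\frac{100\epsilon}r,\qquad N=\lfloor r^{-(d-1)/2}\rfloor,\qquad M=\lfloor N^{1/4}\rfloor .$$
For small $c_0$ we have $\Delta\le p$, and $N$ exceeds any required constant. Since $d\ge40$, we also have $Mr^2\ge N^{1/8}$.

**The class.** Let $P$ be uniform on $\mathcal X=\{1,\dots,M\}$, and let $Q=\mathrm{Ber}(r)^{\otimes M}$. There exist $s^1,\dots,s^N\in\{0,1\}^M$ such that:

1. they are representative for $Q$;
2. $|\mathbb E_P[s^j]-r|\le r/400$ for every $j$;
3. they shatter no set of $d$ points.

To see this, draw them independently from $Q$. Property 1 fails with probability at most $0.1$. By Hoeffding's inequality, property 2 fails with probability at most $2N\exp(-Mr^2/80000)\le0.1$.

If $d$ points are shattered, then the $d$ patterns with exactly one zero occur in $d$ distinct vectors. So property 3 fails with probability at most
$$M^d(Nr^{d-1})^d\le(M/N)^d\le0.1.$$

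Fix such vectors, and let $\mathcal H=\{\mathbf 1\}\cup\{\mathbf 1-s^j:j\le N\}$. Adding one classifier raises the VC dimension by at most one, so $\mathcal H$ has VC dimension at most $d$.

**The instances.** Given $s\in\{0,1\}^M$, draw independent hidden bits $z_x\sim\mathrm{Ber}(\frac14+\frac{s_x}2)$. They are drawn once and define the instance through
$$1-\eta(x)=p+\Delta z_x .$$
The FDR level is $q=p+\Delta\tau$, where $\tau=\frac14+\frac r{100}$. For $h:\mathcal X\to[0,1]$ and $u=1-h$,
$$C(h)=\Delta\,\mathbb E_P[h\,(z-\tau)],\qquad L(h)=L(\mathbf 1)+\mathbb E_P[u\,(2\eta-1)].\tag{3}$$
Note that $L(\mathbf 1)\le\nu/2$ and $1-\nu\le2\eta-1\le1$.

Suppose that a learner succeeds with
$$T\le\frac{p\log N}{100\,r\Delta^2}\tag{4}$$
labels. Let $\hat u=1-\hat h$. After the learner stops, draw a point $\hat x$ with probability proportional to $\hat u$ if $\mathbb E_P[\hat u]\ge r/3$, and uniformly otherwise. Given $\sigma$, each point has probability at most $3/(rM)$.

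Let $\omega=(\sigma,\hat x,z_{\hat x})$, and let $\mathbb P_s$ be its law given $s$. We show that the bit $z_{\hat x}$ distinguishes $\overline{\mathbb P}$ from $\mathbb P_Q$, and that this contradicts Lemma A.1.

**Step 1: Under $\overline{\mathbb P}$, the bit is usually one.** Let $s=s^j$. By Hoeffding's inequality, with probability at least $0.99$,
$$\big|\mathbb E_P[(1-s)(z-\tfrac14)]\big|\le\frac r{400},\qquad\big|\mathbb E_P[s\,(z-\tfrac34)]\big|\le\frac r{400}.$$
Assume this event. Then
$$C(\mathbf 1-s)/\Delta\le\frac r{400}-\frac r{100}\,(1-\mathbb E_P[s])\le0.$$
So $\mathbf 1-s$ is safe. Hence $\beta_*\le\nu/2+\mathbb E_P[s]\le\beta$ and $\nu_*\le\nu$, and the learner's guarantee applies. Moreover,
$$\mathbb E_P[z-\tau]\ge\tfrac12\mathbb E_P[s]-\tfrac r{200}-\tfrac r{100}\ge0.48\,r .$$

Let $\hat h$ be an $\epsilon$-solution. By (3), the condition $C(\hat h)\le\epsilon=\Delta r/100$ gives
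$$\mathbb E_P[\hat u\,(z-\tau)]\ge0.47\,r.$$
In particular, $\mathbb E_P[\hat u]\ge r/3$. The condition $L(\hat h)\le L(\mathbf 1-s)+\epsilon$ gives
$$\mathbb E_P[\hat u]\le\frac{\mathbb E_P[s]+\epsilon}{1-\nu}\le1.02\,r.$$
Thus $\mathbb E_P[\hat uz]/\mathbb E_P[\hat u]\ge\frac14+\frac{0.47}{1.02}\ge0.7$. It follows that
$$\overline{\mathbb P}(z_{\hat x}=1)\ge0.99\cdot0.95\cdot0.7>0.65 .$$

**Step 2: Under $\mathbb P_Q$, the bit is usually zero.** Now the $z_x$ are i.i.d. with mean $\mu=\frac14+\frac r2$. By their independence, the chain rule, (2) and (4),
$$\sum_xI(z_x;\sigma)\le I(z;\sigma)\le\frac{2T\Delta^2}p\le\frac{\log N}{50\,r}.$$
Pinsker's inequality gives
$$\mathbb E\sum_x\big(\mathbb P_Q(z_x=1\mid\sigma)-\mu\big)^2\le\frac{\log N}{100\,r}.$$
Given $\sigma$, the point $\hat x$ is independent of $z$. By Jensen's inequality,
$$\big(\mathbb P_Q(z_{\hat x}=1)-\mu\big)^2\le\frac{3}{rM}\cdot\frac{\log N}{100\,r}\le N^{-1/8}\log N .$$
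For small $c_0$, this gives $\mathbb P_Q(z_{\hat x}=1)\le0.3$. Together with Step 1, $\mathrm{TV}(\overline{\mathbb P},\mathbb P_Q)\ge0.35$.

**Step 3: The learner obtains little information about $s$.** Let $s\sim Q$. For every $z$, we have $\mathbb P(s_x=1\mid z)\le3r$. The history is independent of $s$ given $z$. Therefore, at all times and for all $x$,
$$\mathbb P(s_x=1\mid\text{history})\le3r .$$

Fix a history whose next query is $x$. Given this history and $s$, the law of $z_x$ depends on $s$ only through $s_x$. So the next label is zero with some probability $a_{s_x}\in[p,p+\Delta]$. Comparing with the fixed law $\mathrm{Ber}(a_0)$, the conditional information that this label carries about $s$ is at most
$$3r\cdot\mathrm{kl}(a_1,a_0)\le6r\Delta^2/p.$$
The point $\hat x$ adds no information, and the bit $z_{\hat x}$ adds at most $\log2$. By (4),
$$I(s;\omega)\le0.06\log N+\log2 .$$

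After summing out the hidden bits, the likelihood of $\omega$ is a product of positive functions of the $s_x$, times a factor that does not depend on $s$. Lemma A.1 applies and gives
$$\mathrm{TV}(\overline{\mathbb P},\mathbb P_Q)\le0.24+KN^{-1/8}+8/\log N<0.35,$$
a contradiction. So (4) fails, and
$$T\gtrsim\frac{pr\log N}{\epsilon^2}\gtrsim\frac{d\nu\beta\log(1/\beta)}{\epsilon^2}.\qquad∎$$

### A.3 Many Constraints

**Proposition A.3.** *Under the assumptions of Theorem 3, $\Lambda\gtrsim\nu\log(m/\delta)/\epsilon^2$.*

*Proof.* Let $p=\nu/4$, $\Delta=32\epsilon\le p$ and $b=\beta/2$. The pool consists of a point $x_*$ of mass $b$ and $M$ points of mass $(1-b)/M$. The label of $x_*$ is always 1. At the other points, $1-\eta(x)=p+\Delta s_x$ for an unknown $s\in\{0,1\}^M$. The class contains $\mathbf 1$ and the classifier $h_0$ that is zero only at $x_*$.

For a vector $s^j\in\{0,1\}^M$, define
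$$c_j(x,a,y)=\begin{cases}(2s^j_x-1)\,(1-y-p-\Delta/2),&x\ne x_*,\\[2pt] \frac{(1-b)\Delta}{b}\,\big(\frac a4-\frac12\big),&x=x_*.\end{cases}$$
This cost takes values in $[-1,1]$. With $\rho_j=\frac1M\sum_{x\ne x_*}(2s^j_x-1)(2s_x-1)$,
$$C_j(h)=(1-b)\,\Delta\,\Big(\frac{\rho_j}2+\frac{h(x_*)}4-\frac12\Big).$$
The classifier $h_0$ is always safe, so $\nu_*\le\nu$ and $\beta_*\le\beta$ for every $s$. Two cases force different outputs.

- If all $\rho_j\le1/2$, the Bayes classifier $\mathbf 1$ is safe. Every $\epsilon$-solution then has $\hat h(x_*)\ge1-\epsilon/b\ge3/4$.
- If some $\rho_j=1$, then $C_j(\hat h)\ge4\epsilon\,\hat h(x_*)$. Every $\epsilon$-solution then has $\hat h(x_*)\le1/4$.

First take $M=1$ and the single constraint $s^1=1$. A successful learner distinguishes $s=0$ from $s=1$ with error at most $\delta$. By (2) and data processing, $2T\Delta^2/p\ge\mathrm{kl}(\delta,1-\delta)$. Hence $T\gtrsim\nu\log(1/\delta)/\epsilon^2$. This proves the claim when $m$ is bounded by a constant.

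For larger $m$, let $M=\lfloor m^{1/4}\rfloor$, let $Q$ be uniform on $\{0,1\}^M$, and let $s^1,\dots,s^m$ be representative for $Q$. If $s\sim Q$, the first case fails with probability at most $me^{-M/8}\le0.01$. If $s=s^j$, the second case holds. So the laws of the transcript satisfy $\mathrm{TV}(\overline{\mathbb P},\mathbb P_Q)\ge0.89$.

By Lemma A.1, $I(s;\sigma)\gtrsim\log m$. By (2), $I(s;\sigma)\le2T\Delta^2/p$. Hence $T\gtrsim\nu\log(m)/\epsilon^2$. ∎

**Proof of Theorem 3.** A constraint can be repeated without changing the problem, so Propositions A.2 and A.3 both apply for every $m$. The larger of the two bounds is at least half their sum. The upper bound is Theorem 2, whose last term is dominated by the others when $\epsilon\log(e/\epsilon)\le c_0\nu\beta$. ∎

### A.4 Proof of Proposition 4

Let $k=\lfloor(d-1)/2\rfloor$. Choose a shattered set consisting of a point $x_0$ and $k$ pairs. Give $x_0$ mass $1-\beta$ and label 0. Give each paired point mass $\beta/(2k)$. All other points have mass zero and label 0.

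Put $p=\nu/(8\beta)$ and $\Delta=50\epsilon/\beta\le p$. In each pair, independently and uniformly, choose one point to be *good*, with $1-\eta=p$. The other point is *bad*, with $1-\eta=p+\Delta$. The FDR level is $q=p$.

The classifier $h^\circ$ that selects exactly the good points is safe and has error at most $\beta$. The classifier that selects all paired points has error at most $2p\beta\le\nu$. Both are realized by $\mathcal H$.

Let $\hat h$ be an $\epsilon$-solution. Write $A=\mathbb E_P[\hat h\,\mathbf 1_{\rm bad}]$ and $B=\mathbb E_P[(1-\hat h)\mathbf 1_{\rm good}]$. Then
$$\Delta A\le C(\hat h)\le\epsilon,\qquad(1-2p)(B-A)\le L(\hat h)-L(h^\circ)\le\epsilon .$$
Hence $A+B\le2\epsilon/\Delta+2\epsilon\le\beta/20$.

In each pair, guess that the point with the larger value of $\hat h$ is good, breaking ties arbitrarily. Each wrong guess contributes at least $\beta/(2k)$ to $A+B$. So the expected fraction of wrong guesses is at most $0.1+\delta\le0.15$. By Fano's inequality for each pair and concavity of entropy, the transcript carries at least $k/4$ nats about the $k$ choices.

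By (2), a query at a paired point carries at most $2\Delta^2/p$ nats, and other queries carry none. The expected number of queries at paired points is therefore at least
$$\frac{kp}{8\Delta^2}\gtrsim\frac{d\nu\beta}{\epsilon^2}.$$
This expectation is at most $T$ in general, and it equals $\beta T$ for i.i.d. queries. ∎

## B Active Uniform Convergence

### B.1 Preliminaries

Set
$$\alpha=\frac{d\log(en/d)+\log(1/\delta)}{n}.$$
We use three standard facts.

**Fact B.1 (Relative deviations [20]).** *Let $L_n$ be the empirical error on $n\ge d$ passive samples. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies $L(h)\le2L_n(h)+K\alpha$ and $L_n(h)\le2L(h)+K\alpha$.*

**Fact B.2 (Packing [21]).** *Under any distribution, a subset of $\mathcal H$ with pairwise disagreement probabilities above $u\in(0,1]$ has at most $(K/u)^d$ members. In particular, $\log|\mathcal H_0|\lesssim d\log(en/d)$.*

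**Fact B.3 (Local maximal inequality).** *Let $\mathcal S$ be a finite family of sets of VC dimension at most $d$, and let $B$ be a function with $|B|\le8$. Suppose that $\mathbb E[\mathbf 1_SB^2]\le v$ for all $S\in\mathcal S$, and that $\mathbb E[B^2]\le Rv$ for some $R\ge e$. Put $A=d\log R+\log(1/\delta)$. With probability at least $1-\delta$, the average $\mathbb E_n$ over $n$ i.i.d. samples satisfies*
$$\sup_{S\in\mathcal S}\big|(\mathbb E_n-\mathbb E)[\mathbf 1_SB]\big|\lesssim\sqrt{vA/n}+A/n .$$

For Fact B.3, the packing bound shows that $\{\mathbf 1_SB\}$ is a VC-type class with envelope $|B|$ and exponent $2d$. Corollary 5.1 of [22] bounds the expected supremum, and Bousquet's inequality [23] gives the tail.

### B.2 The Learned Design

**Lemma B.4.** *Condition on $g$. With probability at least $1-2\delta$, every $h\in\mathcal H$ satisfies*
$$V(h)\le24\,L(g)\,r_h+K\alpha .$$

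*Proof.* The definition of $w_t$ gives
$$\sum_{h\in\mathcal H_0}W_t(h)\,\ell_t(h)\le e_t\sum_{h\in\mathcal H_0}W_t(h)\,r_h .$$
So the total weight never increases. All weights are positive, and hence $W_{n+1}(h)\le|\mathcal H_0|$.

For $a,b\in[0,1]$, concavity of the logarithm gives
$$\log\Big(1+\frac{a-b}2\Big)\ge\min\Big\{\frac{a-b}3,\ a-b\Big\}\ge\frac a3-b.$$
Apply this with $a=\ell_t(h)$ and $b=e_tr_h$, and sum over $t$. For every sample and every $h\in\mathcal H_0$,
$$\sum_t\ell_t(h)\le3r_h\sum_te_t+3\log|\mathcal H_0| .\tag{5}$$

The function $w_t$ depends only on the first $t-1$ samples. So the conditional mean of $\ell_t(h)$ is
$$\mu_t(h)=\tfrac12\mathbb E_P[\mathbf 1_{S_h}f/w_t].$$
Since $e^{-a}\le1-a/2$ on $[0,1]$, the process $\exp\big(\sum_{t'\le t}(\mu_{t'}(h)/2-\ell_{t'}(h))\big)$ is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta$,
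$$\sum_t\mu_t(h)\le2\sum_t\ell_t(h)+2\log\frac{|\mathcal H_0|}\delta\qquad\text{for all }h\in\mathcal H_0.\tag{6}$$
Also $\mathbb E[\exp(e_t)]\le\exp(2L(g))$. So, with probability at least $1-\delta$,
$$\sum_te_t\le2nL(g)+\log(1/\delta).\tag{7}$$

By convexity, $1/w\le\frac1n\sum_t1/w_t$. Combining (5)–(7), for $h\in\mathcal H_0$,
$$V(h)\le\frac2n\sum_t\mu_t(h)\le24\,L(g)\,r_h+\frac{16}n\log\frac{|\mathcal H_0|}\delta .$$

Any $h\in\mathcal H$ is within distance $d/n$ of some $h'\in\mathcal H_0$. Since $w\ge1/2$, we have $V(h)\le V(h')+2d/n$. Also $r_{h'}\le r_h+d/n$. Fact B.2 completes the proof. ∎

### B.3 Proof of Theorem 1

By Fact B.1, $L(g)\lesssim\nu_*+\alpha$ with probability at least $1-\delta$. Condition on Phases 1 and 2, and assume this bound and the conclusion of Lemma B.4.

Let $D(x,a,y)=c(x,a,y)-c(x,a,g(x))$, so that $|D|\le2\cdot\mathbf 1\{y\ne g(x)\}$. Define
$$B_0(x,y)=\frac{D(x,g(x),y)}{w(x)},\qquad B(x,y)=\frac{D(x,1-g(x),y)-D(x,g(x),y)}{w(x)} .$$
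Let $\mathbb E_n$ and $\mathbb E$ denote the sample average and the expectation in Phase 3. The definition of $\hat\eta$ gives
$$\widehat C(h)=\mathbb E_P[c(X,h(X),g(X))]+\mathbb E_n[B_0+\mathbf 1_{S_h}B].$$
This estimate is unbiased, so
$$\widehat C(h)-C(h)=(\mathbb E_n-\mathbb E)[B_0]+(\mathbb E_n-\mathbb E)[\mathbf 1_{S_h}B].\tag{8}$$

**The common term.** The first term in (8) does not depend on $h$. We have $|B_0|\le4$ and $\mathbb E[B_0^2]\le4\,\mathbb E_P[f/w]\le8L(g)$. By Bernstein's inequality, with probability at least $1-\delta$,
$$|(\mathbb E_n-\mathbb E)[B_0]|\lesssim\sqrt{\nu_*\log(1/\delta)/n}+\alpha .$$

**The local term.** We have
$$|B|\le8,\qquad\mathbb E[B^2]\le32L(g),\qquad\mathbb E[\mathbf 1_{S_h}B^2]\le16V(h).$$
The sets $S_h$ form a family of VC dimension at most $d$. For each $r\in\{1,\frac12,\frac14,\dots\}$ with $r\ge d/(2n)$, apply Fact B.3 to $\{S_h:r_h\le r\}$. Use
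$$v=K\big((\nu_*+\alpha)r+\alpha\big),\qquad R=K/r,$$
and failure probability $\delta r$. Lemma B.4 justifies this choice of $v$. The failure probabilities sum to at most $2\delta$.

In each application, $A\lesssim d\log(e/r)+\log(1/\delta)\lesssim n\alpha$. Hence, whenever $r_h\le r$,
$$|(\mathbb E_n-\mathbb E)[\mathbf 1_{S_h}B]|\lesssim\sqrt{\frac{\nu_*\big(d\phi(r)+\log\frac1\delta\big)}n}+\alpha.\tag{9}$$

Given $h$, take the smallest such $r$ with $r\ge r_h$. Since $r_h\le L(h)+L(g)$ and $\nu_*\le L(h)$, we have $r\lesssim\max\{L(h),\alpha\}$.

- If $L(h)\ge\alpha$, then $\phi(r)\lesssim\phi(L(h))$.
- If $L(h)<\alpha$, then $d\phi(r)/n\lesssim\alpha\cdot d\log(en/d)/n\le\alpha^2$.

In both cases (9) is bounded as claimed. The total failure probability is at most $6\delta$. Rescaling $\delta$ proves the theorem. ∎

## C Safe Classification

Call the estimates *accurate at radius $r$* if, for every $h\in\mathcal H$, each of $\widehat L(h),\widehat C_1(h),\dots,\widehat C_m(h)$ has error at most
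$$\frac\epsilon4\sqrt{\max\{1,\ L(h)/r\}} .$$

**Lemma C.1.** *Suppose that the estimates are accurate at a radius $r\ge\epsilon$.*

1. *If $\beta_*\le r$, then (1) is feasible and $\widehat L(\hat h)\le2r$.*
2. *If (1) is feasible and $\widehat L(\hat h)\le2r$, then $\hat h$ is an $\epsilon$-solution.*

*Proof.* Let $h_*$ be a best safe classifier. If $\beta_*\le r$, all estimates at $h_*$ have error at most $\epsilon/4$. Then $h_*$ is feasible in (1) and $\widehat L(h_*)\le2r$. This proves the first claim.

For the second, let $t=L(\hat h)/r$. If $t\ge1$, then $t\le2+\sqrt t/4$, so $t<4$. All estimates have error at most $\epsilon/2$ on $\{h:L(h)\le4r\}$. Hence $C_i(\hat h)\le\epsilon$ for all $i$.

If $\beta_*>4r$, then $L(\hat h)<\beta_*$. Otherwise $h_*$ is feasible in (1), and
$$L(\hat h)\le\widehat L(\hat h)+\epsilon/2\le\widehat L(h_*)+\epsilon/2\le\beta_*+\epsilon.\qquad∎$$

**Proof of Theorem 2.** We have $\phi(L(h))\le\max\{1,L(h)/r\}\,\phi(r)$. By Theorem 1 and a union bound over the $m+1$ costs, there is therefore a universal $K_1$ with the following property. If $\bar\nu\ge\max\{\nu_*,\epsilon\}$, $r\in(0,1]$ and
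$$n\ge K_1\max\Big\{\frac{d\bar\nu\,\phi(r)}{\epsilon^2},\ \frac{\bar\nu\log(m/\delta')}{\epsilon^2},\ \frac{d\log(e/\epsilon)}\epsilon\Big\},\tag{10}$$
then SCOUT is accurate at radius $r$ with probability at least $1-\delta'$.

*Known bounds.* Take $\bar\nu=\max\{\nu,\epsilon\}$, $r=\max\{\beta,\epsilon\}$ and $\delta'=\delta$. Run SCOUT once, with the smallest $n$ satisfying (10). Lemma C.1 gives the claim.

*Unknown bounds.* First draw $K(d\log\frac e\epsilon+\log\frac1\delta)/\epsilon$ passive labels. Let $\hat\nu$ be the smallest empirical error, and set $\bar\nu=\min\{1,2\hat\nu+\epsilon\}$. By Fact B.1, with probability at least $1-\delta/2$,
$$\max\{\nu_*,\epsilon\}\le\bar\nu\le4\nu_*+3\epsilon .$$

For $k=0,1,2,\dots$, let
$$n_k=2^k\Big\lceil K_1\Big(\frac{\bar\nu\log(4m/\delta)}{\epsilon^2}+\frac{d\log(e/\epsilon)}\epsilon\Big)\Big\rceil .$$
Let $r_k$ be the largest $r\in[0,1]$ with $K_1d\bar\nu\phi(r)/\epsilon^2\le n_k$. Since $\bar\nu\le1$, we have $r_k\ge\epsilon$. At stage $k$, run SCOUT with input $n_k$. Stop and return $\hat h$ if (1) is feasible and $\widehat L(\hat h)\le2r_k$.

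Condition (10) holds at stage $k$ with $r=r_k$ and $\delta'=\delta/2^{k+2}$. So, with probability at least $1-\delta$ overall, the bounds on $\bar\nu$ hold and every stage is accurate. On this event, Lemma C.1 shows that the output is an $\epsilon$-solution. It also shows that the learner stops no later than the first $k$ with $r_k\ge\beta_*$.

If this $k$ is positive, then $r_{k-1}<\beta_*$, and so $n_{k-1}<K_1d\bar\nu\phi(\beta_*)/\epsilon^2$. The budgets double, so the total number of labels is at most
$$K\big(n_0+d\bar\nu\phi(\beta_*)/\epsilon^2\big).$$
Substituting $\bar\nu\le4\nu_*+3\epsilon$ and using $\phi\le1$ gives the stated bound. ∎

## D Computationally Efficient Design

**Proof of Theorem 5.** In Phases 1 and 3, use
$$n=\Big\lceil K_2\Big(\frac{\nu\,(d\phi(\beta)+\log\frac m\delta)}{\epsilon^2}+\frac{d\log\frac e\epsilon}{\epsilon}\Big)\Big\rceil$$
for a large universal $K_2$. Then $\alpha\le\epsilon\le\nu$, and Fact B.1 gives $L(g)\lesssim\nu$ with probability at least $1-\delta/4$.

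**Termination.** Each $v_h$ has mean one under $P$ and takes values in $[1/2,1/\beta]$. So the same is true of $w$ throughout Algorithm 2.

At an update, $\widehat{\mathbb E}[v_h/w]>2$. The function $\xi=v_h/w-1$ therefore satisfies $\widehat{\mathbb E}[\xi]>1$ and $-1\le\xi\le2/\beta$. Since $\log(1+a)\ge a-a^2$ for $a\ge-1/2$, the update increases $\widehat{\mathbb E}[\log w]$ by
$$\widehat{\mathbb E}[\log(1+\theta\xi)]\ge\theta-4\theta^2/\beta^2=\beta^2/16 .$$
This potential starts at $0$ and never exceeds $\log(1/\beta)$. So there are at most $k=\lceil16\beta^{-2}\log(1/\beta)\rceil$ updates.

**Variance.** Condition on $g$. Consider all functions
$$(x,y)\mapsto\mathbf 1\{y\ne g(x)\}\,\mathbf 1_{S_h}(x)/w(x),$$
where $h\in\mathcal H$ and $w$ results from any sequence of at most $k$ updates. These functions take values in $[0,2]$. Each is determined by the number of updates, at most $k+1$ sets $S_{h'}$, and the masses $r_{h'}$ of the sets used in the updates.

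Round each of these masses up to a multiple of $\nu\beta^3$. This changes $w$ by at most $\nu\beta$ at every point and keeps $w\ge1/2$. It therefore changes the function by at most $4\nu\beta$.

By Sauer's lemma, the number of restrictions of the rounded class to $n'\ge d$ points has logarithm at most
$$Kk\big(d\log(en'/d)+\log(1/\nu)\big).$$
Symmetrization and Hoeffding's inequality now show that, for some
$$n'=\widetilde O\Big(\frac{d+\log(1/\delta)}{\nu^2\beta^4}\Big),$$
the following holds with probability at least $1-\delta/4$. Every function in the class has sample mean within $K\nu\beta$ of its expectation, and the sample error of $g$ is at most $L(g)+\nu$.

For the returned $w$, the stopping rule bounds the sample mean by $4(r_h+\beta)$ times the sample error of $g$. The expectation is $V(h)$. Therefore
$$V(h)\lesssim\nu\,(r_h+\beta)\qquad\text{for all }h\in\mathcal H .$$

**Estimation.** Use decomposition (8) for each of the $m+1$ costs. Bound its first term by Bernstein's inequality. For the second, apply Fact B.3 at each dyadic $r\in[\beta/2,1]$, with $v=K\nu r$ and $R=K/r$. Since $r_h\le L(h)+L(g)\lesssim\max\{L(h),\beta\}$, a union bound shows that, with probability at least $1-\delta/2$, every estimate at every $h$ has error at most
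$$K\sqrt{\frac{\nu\big(d\,\phi(\max\{L(h),\beta\})+\log\frac m\delta\big)}{n}}+K\,\frac{d\log\frac e\beta+\log\frac m\delta}{n}.$$
For large $K_2$, the estimates are thus accurate at radius $\beta$. Since $\beta_*\le\beta$, Lemma C.1 shows that (1) returns an $\epsilon$-solution. The algorithm uses $2n+n'$ labels and at most $k+2$ oracle calls, including the call that fits $g$. ∎
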